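# A Short Proof of the Hardness of k-Flip Local Search for MAX SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-flip local search problem for MAX SAT asks whether a given truth assignment can be made to satisfy more clauses by changing at most k of its values. Szeider proved that this problem is W[1]-hard with parameter k, even for 2-CNF formulas. We give a short proof by a direct reduction from INDEPENDENT SET that uses a single auxiliary variable. We also prove the other entries of Szeider's classification of k-flip local search for SAT and MAX SAT. In particular, one construction, in place of two successive ones, gives W[1]-hardness for formulas with unbounded clause size and at most three occurrences per variable. For unrestricted formulas we observe that the MAX SAT version is W[2]-hard.

## 1 Introduction

A local search algorithm for MAX SAT keeps a truth assignment and repeatedly replaces it with a nearby one that satisfies more clauses. If "nearby" means that at most k of the n variables change their values, then each step can be carried out by trying roughly $n^k$ assignments. Szeider [10] asked whether k can be removed from the exponent, that is, whether the following problems are fixed-parameter tractable with parameter k.

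> **k-FLIP MAX SAT**
>
> *Instance:* A CNF formula F, an assignment τ to its variables, and an integer k ≥ 0.
>
> *Question:* Can the number of satisfied clauses be increased by changing at most k values of τ?

> **k-FLIP SAT**
>
> *Instance:* As above.
>
> *Question:* Can τ be turned into a satisfying assignment of F by changing at most k values?

His main theorem says that k-FLIP MAX SAT is W[1]-hard, already for 2-CNF formulas. Our purpose is to give a simpler proof of it (Theorem 1).

The idea is to let one variable z switch between two formulas built from an n-vertex graph. With z = 0, at least n − k + 1 clauses are falsified for a trivial reason, and the initial assignment attains this bound. With z = 1, we are left with the usual encoding of INDEPENDENT SET, where falsifying at most n − k clauses requires an independent set of size k.

We also prove the rest of the classification in [10], shown below with theorem numbers in parentheses. The hardness entries hold for every bound of at least 2 on clause size, or at least 3 on occurrences. The FPT entries hold for all fixed bounds. For the upper left entry, [10] states W[1]-hardness.

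| clause size | occurrences per variable | k-FLIP MAX SAT | k-FLIP SAT |
|---|---|---|---|
| unbounded | unbounded | W[2]-hard (2) | W[2]-hard (2) |
| unbounded | bounded | W[1]-hard (3) | W[1]-hard (3) |
| bounded | unbounded | W[1]-hard (1) | FPT (4) |
| bounded | bounded | FPT (5) | FPT (4) |

The only outside facts used in these five theorems are the hardness results for the three standard problems listed in Section 2.2. The proofs of Theorems 2 and 3 are modifications of Szeider's. Theorems 4 and 5 are proved by the known arguments and are included to complete the table.

**Related Work.** The original proof of Theorem 1 [10] also starts from INDEPENDENT SET, and we take from it the idea of flipping one extra variable together with the independent set. For a graph with m edges and maximum degree Δ, it uses five groups of clauses and m + Δ + k − 1 auxiliary variables. It balances the gain from each vertex against its degree, holds auxiliary variables in place with penalty clauses, and applies an exchange argument to a minimal improving assignment. Our proof needs none of these three steps.

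Garvardt, Grüttemeier, Komusiewicz, and Morawietz [5, Lemma 2 and Theorem 3] obtain the theorem by way of local search for MAX CUT. Their reduction also balances degrees, and it holds vertices in place with a complete bipartite graph on $2n^3$ vertices. It yields two further lower bounds for 2-CNF formulas, which we recover in Remark 1. Anand et al. [1] prove W[1]-hardness of a local search problem for MAX 2-SAT with a different parameter, the number of clauses whose status changes. They reduce from a multicolored version of INDEPENDENT SET.

Encoding independent sets by one clause per vertex and one per edge is classical (see Papadimitriou and Yannakakis [8]). Using a switch variable to give a formula a default solution is folklore. Komusiewicz and Morawietz [6, Theorem 3.9] plant a solution that just misses the target in their lower bound for local search for VERTEX COVER, by joining k − 1 new vertices to the whole graph. Combined with the classical encoding, their construction would give another route to Theorem 1, with k − 1 auxiliary variables, unit clauses, and 2k − 1 flips. Ours uses one auxiliary variable and, like Szeider's, only binary clauses and k + 1 flips.

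## 2 Preliminaries

### 2.1 CNF Formulas and Truth Assignments

A *literal* is a variable x or its negation ¬x. We treat clauses as finite sets of literals and CNF formulas as finite sets of clauses, so clauses have neither weights nor multiplicities. In a *q-CNF formula* no clause has more than q literals. The number of *occurrences* of x is the number of clauses containing x or ¬x, and var(F) is the set of variables with at least one occurrence in F.

An assignment τ : var(F) → {0, 1} *satisfies* a clause if it makes one of its literals true, and *falsifies* it otherwise. We write sat(τ, F) for the number of satisfied clauses, and call τ′ *better* than τ if sat(τ′, F) > sat(τ, F). For D ⊆ var(F), the assignment $\tau_D$ is obtained from τ by *flipping* (changing the values of) the variables in D. It is a *k-flip neighbor* of τ if |D| ≤ k.

### 2.2 Parameterized Complexity

A problem with instances (I, k) is *fixed-parameter tractable* (FPT) if it can be decided in time $f(k)|I|^{O(1)}$ for some computable f. A *parameterized reduction* maps (I, k), within such a time bound, to an equivalent instance (I′, k′) of another problem, where k′ is bounded by a computable function of k. The classes FPT ⊆ W[1] ⊆ W[2] are closed under these reductions, and both inclusions are believed to be strict [4]. All our reductions run in polynomial time.

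We reduce from the following problems, each with parameter k. Input graphs are simple.

> **INDEPENDENT SET** (W[1]-complete [4])
>
> *Instance:* A graph G and an integer k.
>
> *Question:* Does G have k pairwise nonadjacent vertices?

> **HITTING SET** (W[2]-complete [4])
>
> *Instance:* A family of finite sets $S_1,\dots,S_m$ and an integer k ≥ 0.
>
> *Question:* Does some set of at most k elements meet every $S_i$?

> **PARTITIONED CLIQUE** (W[1]-complete [9])
>
> *Instance:* A graph G whose vertex set is partitioned into independent sets $V_1,\dots,V_k$, where k ≥ 1.
>
> *Question:* Does G have a clique with one vertex in each $V_i$?

## 3 W-Hardness

**Theorem 1.** *k-FLIP MAX SAT is W[1]-hard, even if every clause has exactly two literals and the given assignment is the all-0 assignment.*

*Proof.* Let (G, k) be an instance of INDEPENDENT SET with G = (V, E) and n = |V|. We may assume 1 ≤ k ≤ n. Fix any set B ⊆ V of size n − k + 1. The formula F has the variables V ∪ {z}, where z is new, and the following clauses:

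1. {¬u, ¬v} for each edge uv ∈ E;
2. {¬z, v} for each v ∈ V;
3. the pair {z, v}, {z, ¬v} for each v ∈ B.

The all-0 assignment τ falsifies just the n − k + 1 clauses {z, v}. So an assignment is better than τ exactly when it falsifies at most n − k clauses.

If I is an independent set of size k, flip the k + 1 variables in I ∪ {z}. The result falsifies only the n − k clauses {¬z, v} with v ∉ I, so it is better than τ.

Conversely, let τ′ be any assignment that falsifies at most n − k clauses. Then τ′(z) = 1, since otherwise τ′ falsifies a clause in each of the n − k + 1 pairs. For each falsified clause, mark one vertex that occurs in it. At least k vertices stay unmarked. Every unmarked vertex v is true, since otherwise {¬z, v} is falsified and v is its only vertex. Hence no two unmarked vertices u, v are adjacent, since otherwise {¬u, ¬v} is falsified and one of them is marked. So G has an independent set of size k.

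Thus (G, k) ↦ (F, τ, k + 1) is a parameterized reduction. ∎

**Remark 1.** The converse direction does not use the distance between τ and τ′. It therefore also applies to *permissive* local search [7], where an algorithm must either return a better assignment, at any distance, or correctly report that no k-flip neighbor is better. On (F, τ, k + 1), such an algorithm returns an assignment if and only if G has an independent set of size k. So there is no permissive fixed-parameter algorithm for 2-CNF formulas unless FPT = W[1].

Moreover, under the Exponential Time Hypothesis, INDEPENDENT SET cannot be solved in time $f(k)n^{o(k)}$ for any computable f [2]. Our formula has at most |E| + 3n clauses and the new parameter is k + 1. Under that hypothesis, then, neither k-FLIP MAX SAT nor its permissive version can be solved in time $f(k)|F|^{o(k)}$ on 2-CNF formulas. Both consequences were obtained earlier in [5].

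For the next two theorems, note that if τ falsifies exactly one clause of F, then the better assignments are precisely the satisfying ones. On such instances k-FLIP SAT and k-FLIP MAX SAT have the same answer.

**Theorem 2.** *For unrestricted CNF formulas, k-FLIP SAT and k-FLIP MAX SAT are both W[2]-hard.*

*Proof.* Given an instance $S_1,\dots,S_m,k$ of HITTING SET, regard the elements as variables and take a new variable z. Let F consist of the clause {z} and the clauses $\{\neg z\}\cup S_i$ for 1 ≤ i ≤ m. The all-0 assignment τ falsifies only {z}. The assignment $\tau_D$ satisfies F if and only if z ∈ D and D ∖ {z} meets every $S_i$. Hence (F, τ, k + 1) is an equivalent instance of either problem. ∎

**Remark 2.** Without z, this is Szeider's reduction for k-FLIP SAT. He left open whether k-FLIP MAX SAT belongs to W[1] [10, Remark 1]. By Theorem 2 it does not, unless W[1] = W[2].

For three occurrences per variable, Szeider first builds a formula with up to k + 1 occurrences. He then replaces variables by cycles of implications and recalculates the number of flips. We keep his counting argument, but build the final formula directly from paths of implications.

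**Theorem 3.** *For CNF formulas of unbounded clause size with at most three occurrences per variable, k-FLIP SAT and k-FLIP MAX SAT are both W[1]-hard.*

*Proof.* Let G = (V, E) with parts $V_1,\dots,V_k$ be an instance of PARTITIONED CLIQUE. To keep the notation uniform, add a loop vv to E for each vertex v. Let z be a new symbol. The variables of F are the edges in E and, for each w ∈ V ∪ {z}, a *chain* of k variables $w^1,\dots,w^k$. For v ∈ V and 1 ≤ j ≤ k put

$$S(z,j)=\{u^1 : u\in V_j\},\qquad S(v,j)=\{vu\in E : u\in V_j\}.$$

With w ranging over V ∪ {z}, the clauses of F are:

1. $\{z^1\}$;
2. $\{\neg w^j, w^{j+1}\}$ for 1 ≤ j < k;
3. $\{\neg w^j\}\cup S(w,j)$ for 1 ≤ j ≤ k.

A chain variable occurs once positively and at most twice negatively, and an edge occurs at most twice. The all-0 assignment τ falsifies only $\{z^1\}$. It thus suffices to show that G has a clique with one vertex in each part if and only if F has a satisfying assignment with at most

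$$k'=k(k+1)+\binom{k+1}{2}$$

true variables.

Given such a clique $v_1,\dots,v_k$, make true the chains of $z,v_1,\dots,v_k$ and the edges $v_iv_j$ with i ≤ j, and nothing else. This satisfies F with k′ true variables.

Conversely, consider a satisfying assignment with at most k′ true variables. The whole chain of z is true. Hence each $V_i$ contains a vertex $v_i$ such that $v_i^1$, and with it the whole chain of $v_i$, is true. These k + 1 chains leave room for at most $\binom{k+1}{2}$ true edges. By the third group of clauses, every set $S(v_i,j)$ contains a true edge. So for each of the $\binom{k+1}{2}$ pairs i ≤ j there is at least one, and therefore exactly one, true edge between $V_i$ and $V_j$. For i < j this edge lies in both $S(v_i,j)$ and $S(v_j,i)$, so it is $v_iv_j$. Thus $v_1,\dots,v_k$ form a clique. ∎

**Remark 3.** No clause of this formula has more than one negative literal. Complementing all literals and all values of τ gives an equivalent instance in which no clause has more than one positive literal. So, as in [10], Theorem 3 holds for anti-Horn formulas and for Horn formulas.

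## 4 Fixed-Parameter Tractability

The first algorithm is due to Dantsin et al. [3].

**Theorem 4** ([3])**.** *For every fixed q ≥ 1, k-FLIP SAT on q-CNF formulas is fixed-parameter tractable.*

*Proof.* If τ satisfies F, accept. Otherwise, if k = 0, reject. In the remaining case choose a falsified clause C. For each variable x of C, recurse on $(F,\tau_{\{x\}},k-1)$, and accept if one of these calls accepts.

This is correct because every satisfying assignment differs from τ on some variable of C, and flipping that variable reduces the distance by one. There are at most $(k+1)q^k$ calls, each taking polynomial time. ∎

The second algorithm rests on Szeider's observation that only connected sets of variables need to be flipped. We list these sets by the standard device of walking around a spanning tree.

**Theorem 5** ([10])**.** *For all fixed p, q ≥ 1, k-FLIP MAX SAT on q-CNF formulas with at most p occurrences per variable is fixed-parameter tractable.*

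*Proof.* Assume k ≥ 1 and let n = |var(F)|. Call two variables *linked* if they occur in a common clause. Each variable is linked to at most pq variables, including itself. Put $g(D)=\mathrm{sat}(\tau_D,F)-\mathrm{sat}(\tau,F)$.

In a yes-instance, let D be a smallest set with g(D) > 0, so that 1 ≤ |D| ≤ k. If D could be split into nonempty sets X and Y with no link between them, then no clause would be affected by both, and g(D) = g(X) + g(Y) ≤ 0. So the links make D a connected graph.

Walking around a spanning tree of D, and repeating the last variable if necessary, gives a sequence of length 2k − 1 whose set of entries is D and whose consecutive entries are linked. There are at most $n(pq)^{2k-2}$ sequences of this length with linked consecutive entries. We list them all, and accept if the set of entries of one of them has size at most k and positive g. ∎

## 5 Conclusion

The W[1]-hardness of k-flip local search for MAX 2-SAT follows from the classical encoding of INDEPENDENT SET and one switch variable. The switch supplies an initial assignment that is optimal unless the graph has an independent set of size k. Since the argument applies to every better assignment, it gives the permissive lower bound with no additional construction.

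Our reduction for 2-CNF formulas increases the parameter by one, whereas the reduction for three occurrences per variable, like Szeider's, increases it quadratically. The running-time lower bound of Remark 1 therefore does not carry over to that case by our proof.
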